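# The Structure of Free Lunches in Classical and Quantum Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** The No Free Lunch theorem for decomposable success metrics assumes that the target is independent of the information resource. We determine what happens without this assumption. No algorithm beats blind search exactly when the problem looks like a needle in an independent haystack, where the haystack may have *negative* probabilities. Dually, algorithms that beat blind search on a whole class of problems correspond to Sherali–Adams refutations. We then show that the final-query metric limits quantum search. If no classical algorithm can save a target for its final query with probability above $L$, then no $Q$-query quantum algorithm finds a target with probability above $\sin^2(\min\{\pi/2,2Q\sqrt L\})+O(L^{1/28})$. This holds for every distribution of problems with a fixed number of recognizable targets. It extends the asymptotic optimality of Grover's algorithm, including the constant $\pi/4$, to every such distribution with no classical free lunch.

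## 1 INTRODUCTION

A search algorithm can beat blind guessing only if what it observes depends on what it seeks. Sam et al. (2020) proved this for all decomposable success metrics, including those that score only the last query. The converse fails, because a problem can contain a great deal of dependence that no algorithm can use. To understand why search succeeds, one needs to know which dependence is usable and what limits apply when there is little of it.

We first give a necessary and sufficient condition for No Free Lunch under any time-weighted success metric and any distribution of problems. We then identify guaranteed free lunches with proofs in a standard proof system. Finally, we show that a small classical free lunch forces a small quantum one, with the best possible leading constant. This last result needs the final-query metric: it is false for the older per-query average.

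## 2 RELATED WORK

Wolpert and Macready (1997) showed that all non-repeating algorithms tie when averaged over all objective functions. Montañez (2017) studied search in terms of targets and information resources, and Sam et al. (2020) extended his bounds to decomposable metrics.

Schumacher et al. (2001) proved that all algorithms tie under *every* performance measure exactly when the class of functions is closed under permutation. Igel and Toussaint (2003) treated non-uniform priors. Fixing one measure gives a different question, as Alabert et al. (2014) point out. Griffiths and Orponen (2005) related that question, for maximizing Boolean functions, to block designs.

Abramsky and Brandenburger (2011) showed that consistent local distributions are marginals of a signed measure. Such families are also the feasible points of the hierarchy of Sherali and Adams (1990). Göös et al. (2022) studied coefficient size in the associated proof system.

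Bennett et al. (1997) proved that the algorithm of Grover (1996) has optimal order for unstructured search. Zalka (1999) proved exact optimality, and Dohotaru and Høyer (2009) gave a proof using angles. Ambainis (2002) obtained the same order for inverting permutations by the adversary method. Montanaro (2011) allowed a non-uniform prior on the target.

### 2.1 Distinctions from Prior Work

Our characterization concerns a single success metric and allows arbitrary feedback. It includes classes that are neither independent nor closed under permutation. Our quantum bounds assume no symmetry or product structure, and the non-target elements may carry any information about the target. To our knowledge, these results and the correspondence with refutations are new.

Several tools are borrowed. Lemma 4.5 is the result of Abramsky and Brandenburger. Theorem 3 uses the semi-classical oracle argument of Ambainis et al. (2019) and the polynomial method (Nisan and Szegedy, 1994; Beals et al., 2001). Theorem 4 uses a progress measure in the adversary tradition, built here from a reverse martingale.

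## 3 BACKGROUND

### 3.1 The Search Framework

The search space $\Omega$ has $N\ge3$ elements. A problem consists of a nonempty target $t\subseteq\Omega$ and an information resource $f:\Omega\to\Sigma$, with $\Sigma$ finite. Querying $x$ reveals $f(x)$. A *prior* is a distribution of problems $(T,F)$, and we put $p=\mathbb E|T|/N$.

A problem is *flagged* if $\Sigma=Y\cup\{\star\}$ with $\star\notin Y$, and $t=f^{-1}(\star)$. Targets are then recognized when queried, as in optimization with a known optimal value.

Classical algorithms are adaptive and randomized. Following Wolpert and Macready, we forbid repeated queries, so an algorithm produces an ordering $X_1,\dots,X_N$ of $\Omega$. *Blind search* uses a uniformly random ordering.

### 3.2 The General Probability of Success

For a probability vector $\alpha$ on $\{1,\dots,N\}$, the general probability of success of Sam et al. is
$$q_\alpha(t,f)=\sum_{i=1}^N\alpha_i\Pr(X_i\in t).$$
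Uniform weights on the first $n$ queries give the per-query metric, and $\alpha_N=1$ gives the *final-query metric*. Under a prior, we average over $(T,F)$. Blind search always scores $p$.

### 3.3 Quantum Search

A quantum algorithm acts on $\mathbb C^\Omega\otimes\mathcal H$. A query applies $\sum_x|x\rangle\langle x|\otimes U_{f(x)}$, where the unitaries $U_\sigma$, $\sigma\in\Sigma$, are arbitrary but fixed. This covers both the standard oracle and Grover's phase flip. The algorithm starts in a fixed state, alternates fixed unitaries with $Q$ queries, and measures the first register. It succeeds if the outcome is in $t$. We write $\Pi_x$ and $\Pi_S$ for the projections onto the first register being $x$ or lying in $S$.

## 4 PRELIMINARIES

This section gives the definitions and lemmata we need. All proofs are in the Appendix.

### 4.1 The Depth of a Metric

**Definition 4.1.** The *depth* of a non-uniform $\alpha$ is the largest $n$ with $\alpha_n\ne\alpha_N$.

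A metric whose last positive weight is on query $n<N$ has depth $n$. The final-query metric has depth $N-1$. Uniform $\alpha$ gives every algorithm the score $|t|/N$.

**Lemma 4.2 (Flat Posteriors).** *Fix a prior and let $\alpha$ have depth $n$. If no algorithm has $q_\alpha>p$, then*
$$\Pr(F_S=a,\ x\in T)=\Pr(F_S=a,\ y\in T)\tag{1}$$
*for all $|S|\le n-1$, $a\in\Sigma^S$ and $x,y\notin S$. Conversely, (1) implies that all algorithms score $p$ under every metric of depth at most $n$.*

For a given prior, define
$$L=\max_{\text{algorithms}}\Pr(X_N\in T).$$

**Lemma 4.3 (The Final Query Dominates).** *$L$ is the maximum of $q_\alpha$ over all algorithms and all $\alpha$. In particular, $L\ge p$.*

Thus $\log_2(L/p)$ is the largest advantage over blind search, in bits, that any of these metrics can record.

### 4.2 Signed Haystacks

A *pattern* is an assignment $a\in\Sigma^S$ to some $S\subseteq\Omega$. Its size is $|S|$, and $[a](g)$ is the indicator of $g_S=a$. A function has *degree* at most $d$ if it is a linear combination of indicators of patterns of size at most $d$.

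**Definition 4.4.** A *signed haystack* over $\Sigma$ is a function $\nu:\Sigma^\Omega\to\mathbb R$ with $\sum_g\nu(g)=1$. We write $\nu(h)=\sum_g\nu(g)h(g)$ for a function $h$, and $\nu(a)=\nu([a])$ for a pattern $a$.

**Lemma 4.5 (Gluing).** *Suppose probability distributions $\nu_S$ on $\Sigma^S$ are given for some sets $S$, and any two agree on their common coordinates. Then they are marginals of one signed haystack.*

### 4.3 Refutations

Let $\Gamma$ be a set of forbidden patterns over $Y$. A pattern is *allowed* if it contains no member of $\Gamma$. Let $\mathcal C_k(\Gamma)$ be the class of flagged problems with $k$ targets whose non-target part is allowed. Every class of flagged problems with $k$ targets has this form: forbid the patterns of size $N-k$ that do not occur in it.

**Definition 4.6.** A *Sherali–Adams refutation* of $\Gamma$ of degree $n$ is an identity
$$\sum_a c_a[a](g)=-1\qquad\text{for all }g\in Y^\Omega,$$
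where the patterns have size at most $n$ and $c_a\ge0$ whenever $a$ is allowed. Its *weight* is $\sum_a|c_a|$.

A refutation proves that no full assignment is allowed, so that a target must exist.

## 5 RESULTS

### 5.1 The Exact Condition for No Free Lunch

We begin by describing every prior without a free lunch.

**Theorem 1 (Signed Haystack Theorem).** *For any prior and any $\alpha$ of depth $n$, the following are equivalent.*

1. *No algorithm has $q_\alpha>p$.*
2. *All algorithms tie under every metric of depth at most $n$.*
3. *There is a signed haystack $\nu$ over $\Sigma$ such that $\Pr(x\in T,\ F_S=a)=p\,\nu(a)$ whenever $|S|\le n-1$ and $x\notin S$.*

*If $n=N-1$ and the problems are flagged with $k<N$ targets, these are also equivalent to:*

4. *$T$ is a uniformly random $k$-set, and there is a signed haystack $\nu$ over $Y$ whose marginal on $\Omega\setminus t$ is the law of $F_{\Omega\setminus t}$ given $T=t$, for every $k$-set $t$.*

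The priors in the No Free Lunch theorem of Sam et al. satisfy condition 3 with $\nu$ equal to the law of $F$. Theorem 1 says that independence becomes necessary as well as sufficient once we disregard the value at the needle and permit negative probabilities.

Negative values are needed, as a version of the triangle of Specker (1960) shows. Split $\Omega$ into three equal blocks of size at least two, and let $Y=\{0,1\}$. Take the uniform prior on the flagged single-target problems in which the two blocks without the target have different parities. If $\chi_i=\pm1$ is the parity of block $i$, then condition 4 holds with
$$\nu=2^{-N}(1-\chi_1\chi_2-\chi_1\chi_3-\chi_2\chi_3).$$
No probability distribution has these marginals, since three parities cannot be pairwise different. The class also has no nonempty subclass closed under permutation. Every member contains both bit values, so some bit in the target's block differs from some bit outside it, and exchanging them leaves the class.

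### 5.2 Free Lunches Are Refutations

We next ask when one algorithm beats blind search on every problem in a class.

**Theorem 2 (Free Lunches Are Refutations).** *Let $1\le n\le N-1$.*

*(a) If $\Gamma$ has a refutation of degree $n$ and weight $w$, and $\alpha$ has depth $n$, then a single algorithm satisfies*
$$q_\alpha(t,f)\ge\frac kN+\frac{|\alpha_n-\alpha_N|}{(3N^2)^n(w+1)}$$
*on all of $\mathcal C_k(\Gamma)$, for every $k\le N-n$.*

*(b) Let $k=N-n$ and $0<\varepsilon\le1$. If, for some $\alpha$, an algorithm has $q_\alpha\ge k/N+\varepsilon$ on all of $\mathcal C_k(\Gamma)$, then $\Gamma$ has a refutation of degree $n$ and weight at most $2|Y|^n/\varepsilon$.*

*(c) Let $k=N-n$ and let $\alpha$ have depth at least $n$. Some algorithm beats blind search on every problem in $\mathcal C_k(\Gamma)$ if and only if $\Gamma$ has a refutation of degree $n$.*

So knowledge of $\Gamma$ guarantees a free lunch at depth $n$, for all target sizes up to $N-n$, exactly when it gives a degree-$n$ proof that a target exists. The size of the lunch corresponds to the weight of the proof. For one fixed sparse target size, the equivalence applies to deep metrics such as the final-query metric.

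### 5.3 No Free Lunch for Quantum Search

The signed haystack lets us transfer bounds from unstructured search to any prior without a free lunch.

**Theorem 3 (Quantum No Free Lunch).** *Let $8Q^2<N$, and take any prior, flagged or not. Suppose no classical algorithm beats blind search under some metric of depth at least $2Q+1$. Then every $Q$-query quantum algorithm succeeds with probability at most*
$$\frac{4(Q+1)^2\,p}{1-8Q^2/N}.$$

On flagged problems with $k$ targets, Grover's algorithm succeeds with probability $\sin^2((2Q+1)\arcsin\sqrt p)$ (Boyer et al., 1998). The bound is therefore asymptotically attained for $1\ll Q\ll p^{-1/2}$.

### 5.4 The Final Query Bounds Quantum Success

Theorem 3 needs an exact tie. Our last theorem allows a classical free lunch of any size and covers the whole success curve.

**Theorem 4 (Final-Query Bound).** *There is an absolute constant $C$ such that, for every prior on flagged problems with $k$ targets, every $Q$-query quantum algorithm succeeds with probability at most*
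$$\sin^2\!\Big(\min\Big\{\frac\pi2,\ 2Q\sqrt L\Big\}\Big)+C\,L^{1/28}.$$

As $L\to0$, success probability $1-o(1)$ thus requires $(\pi/4-o(1))/\sqrt L$ queries. Structure worth $b$ bits to classical search can save at most a factor $(1+o(1))2^{b/2}$ over Grover's algorithm. The main term is attained when the target is a uniform $k$-subset of a known set of size $k/L$.

The priors in condition 4 of Theorem 1 have $L=p$. On each of them, Grover's algorithm, stopped at its peak, is optimal to within $O(p^{1/28})$ at every budget.

The per-query metric cannot replace $L$. Let $f$ be a random two-to-one function on $\{0,1\}^m$ with a random nonzero period $s$, and overwrite $f(s)$ by $\star$. A classical algorithm sees distinct random labels until it queries $s$ or two points differing by $s$. It therefore hits $s$ within $n$ queries with probability at most $n^2/(N-1)$, and its per-query success is $O(N^{-1/2})$ for every $n$. Yet the algorithm of Simon (1997) finds $s$ with $O(\log N)$ queries.

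## 6 CONCLUSION

For time-weighted success metrics, the priors with no free lunch are the needles in signed haystacks, and guaranteed free lunches correspond to Sherali–Adams refutations. The final-query metric dominates the others, and its classical optimum bounds quantum search with a sharp leading constant.

Because $L$ allows a classical algorithm to read almost the whole resource, Theorem 4 need not be tight for a given prior. We have not optimized its error exponent, and we do not know whether it extends to unflagged problems.

## 7 APPENDIX

### 7.1 Lemmata

**Proof of Lemma 4.2.** Every element is queried exactly once, so
$$q_\alpha(t,f)=\alpha_N|t|+\sum_{i\le n}(\alpha_i-\alpha_N)\Pr(X_i\in t).\tag{2}$$
Blind search can be implemented by choosing, independently for every history, a uniform next query. It is therefore a mixture giving positive weight to every deterministic algorithm. If none scores above $p$, all score exactly $p$.

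Let $|S|=n-1$. Compare two algorithms that first query $S$ and behave identically unless they see $a$. In that case one next queries $x$ and the other $y$. By (2), their tie gives (1). For smaller $S$, extend it to size $n-1\le N-2$ while avoiding $x$ and $y$, and sum over the added values.

Conversely, assume (1). After any history of length at most $n-1$, all unqueried elements have the same posterior probability of being in $T$. This common value is a martingale up to time $n-1$, as we see by following an element other than the next query. It starts at $p$, so $\Pr(X_i\in T)=p$ for $i\le n$. Now apply (2). ∎

**Proof of Lemma 4.3.** Simulate an algorithm until it chooses $X_i$, and then query all other remaining elements before $X_i$. This shows that $\Pr(X_i\in T)\le L$ for every $i$. The final-query metric attains $L$ by definition. ∎

**Proof of Lemma 4.5.** Fix a symbol $0$, and call a pattern *reduced* if it does not use $0$. The indicators of reduced patterns with domain inside $S$ form a basis for the functions of $g_S$. For reduced $a$, set $\nu([a])=\nu_S([a])$ if some given $S$ contains its domain, and $\nu([a])=0$ otherwise. Consistency makes this well defined. The resulting linear functional has the required marginals, and the empty pattern gives total mass one. ∎

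We will reuse one consequence of this basis. A function of degree at most $d$ that ignores coordinate $x$ is a combination of reduced patterns of size at most $d$ that avoid $x$.

### 7.2 Proofs of Theorems

**Proof of Theorem 1.** By Lemma 4.2, conditions 1 and 2 are each equivalent to (1). Condition 3 clearly implies (1). Conversely, (1) gives $\Pr(x\in T)=p$ for all $x$, and shows that
$$\nu_S(a)=\Pr(F_S=a\mid x\in T),\qquad |S|\le n-1,$$
does not depend on the choice of $x\notin S$. These distributions are consistent under restriction, so Lemma 4.5 gives condition 3.

Now take the flagged case with $n=N-1$. For $|S|=N-k$ and $a\in Y^S$, put
$$m_S(a)=\Pr(T=\Omega\setminus S,\ F_S=a).$$
Let $|B|=N-k-1$, $b\in Y^B$ and $x,y\notin B$. Then (1) gives
$$\Pr(F_B=b,\ x\notin T)=\Pr(F_B=b,\ y\notin T).$$
This says that $m_{B\cup\{x\}}$ and $m_{B\cup\{y\}}$ agree on $B$. Any two $(N-k)$-sets are joined by a sequence of such exchanges that preserves their intersection. Hence the $m_S$ have equal mass and consistent marginals. Normalizing and applying Lemma 4.5 gives condition 4.

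Finally, assume condition 4. Let $a\in\Sigma^S$ have stars on $S_\star$ and remaining part $a^\circ$. Then $\Pr(F_S=a,\ T=t)$ equals $\nu(a^\circ)/\binom Nk$ if $t\cap S=S_\star$, and is zero otherwise. This is symmetric in the elements outside $S$, so (1) holds. ∎

**Proof of Theorem 2.** (a) Assign each term of the refutation to one $n$-set containing its domain. Let $\Delta_S$ be $\binom Nn^{-1}$ plus the sum of the terms assigned to $S$. Then
$$\sum_S\Delta_S=0,\qquad \sum_S\|\Delta_S\|_\infty\le w+1,$$
and $\Delta_S(g)\ge\binom Nn^{-1}$ whenever $g_S$ is allowed.

For a function $h$ on $Y^\Omega$ and $R\subseteq\Omega$, put
$$h^R(g)=\sum_{R'\subseteq R}(-1)^{|R\setminus R'|}\,h(g\text{ on }R',\ 0\text{ elsewhere}).$$
This depends only on $g_R$, and its sup norm is at most $2^{|R|}\|h\|_\infty$. It vanishes if $h$ ignores a coordinate in $R$. By Möbius inversion and linearity,
$$\Delta_S=\sum_{R\subseteq S}\Delta_S^R,\qquad\sum_{S\supseteq R}\Delta_S^R=0.\tag{3}$$

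We build functions $d_{B,x}(g_B)$ for $|B|=n-1$ and $x\notin B$, starting from zero. For each $|R|\le n$, fix an $n$-set $S_R\supseteq R$. For each $n$-set $S\supseteq R$, choose a simple path of exchanges from $S$ to $S_R$ through sets containing $R$. At each step $B\cup\{x\}\to B\cup\{y\}$, add $\Delta_S^R$ to $d_{B,x}$ and subtract it from $d_{B,y}$. Telescoping along the paths and using (3) gives
$$\sum_{x\notin B}d_{B,x}=0,\qquad\sum_{x\in S}d_{S\setminus\{x\},x}=\Delta_S,\qquad|d_{B,x}|\le K:=3^n(w+1).$$

Let $\sigma$ be the sign of $\alpha_n-\alpha_N$. The algorithm makes $n-1$ blind queries, forming a set $B$. If it has seen a star, it continues blindly. Otherwise it next queries $x\notin B$ with probability
$$\frac{1-\sigma\, d_{B,x}(f_B)/K}{N-n+1}.$$
Since $\binom N{n-1}(N-n+1)=n\binom Nn$,
$$\Pr(X_n\in t)-\frac kN=\frac{-\sigma}{Kn\binom Nn}\sum_{B\cap t=\emptyset}\ \sum_{x\in t}d_{B,x}(f_B)=\frac{\sigma}{Kn\binom Nn}\sum_{S\cap t=\emptyset}\Delta_S(f_S).$$
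For $k\le N-n$, the last sum is at least $\binom Nn^{-1}$. Equation (2) and the bound $n\binom Nn^2\le N^{2n}$ finish the proof of (a).

(b) For any pattern $a$ over $Y$ of size $n$, let $\Delta(a)$ be the value of $q_\alpha-k/N$ on the problem consisting of $a$ and stars elsewhere. Fix $g\in Y^\Omega$ and place stars on a uniform $k$-set. This prior satisfies condition 4 of Theorem 1, so $\sum_{|S|=n}\Delta(g_S)=0$. Therefore
$$c_a=\frac{\Delta(a)-\varepsilon}{\varepsilon\binom Nn}$$
defines a refutation. There are $\binom Nn|Y|^n$ patterns and $|\Delta(a)-\varepsilon|\le2$, which bounds the weight.

(c) One direction is (b). For the other, suppose no algorithm beats blind search on every problem in the class. The minimax theorem gives a prior on the class under which none beats it on average. By Theorem 1, all algorithms then tie under the metric that scores only query $n$. By (a), there is no refutation of degree $n$. ∎

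**Proof of Theorem 3.** For $g\in\Sigma^\Omega$, let $\psi_0,\dots,\psi_{Q-1}$ be the states just before the queries, and let $\psi_Q$ be the final state. Fix $x$. Let $\xi_i$ be the corresponding vectors when the component at $x$ is deleted just before each query, with $\xi_i$ recorded before the deletion. Define
$$e_x(g)=\sum_{i=0}^Q\|\Pi_x\xi_i\|^2.$$
This function ignores $g_x$. It has degree at most $2Q$, since each query raises the degree of the amplitudes by at most one.

The difference $\psi_Q-\xi_Q$ is a sum of unitary images of the deleted components. Hence
$$\|\Pi_x\psi_Q\|^2\le\Big(\sum_{i=0}^Q\|\Pi_x\xi_i\|\Big)^2\le(Q+1)\,e_x(g).\tag{4}$$
With $\eta_i=\psi_i-\xi_i$, we also have
$$\|\eta_i+\Pi_x\xi_i\|^2=\|\eta_i\|^2+2\operatorname{Re}\langle\Pi_x\psi_i,\Pi_x\xi_i\rangle-\|\Pi_x\xi_i\|^2.$$
The left side equals $\|\eta_{i+1}\|^2$ for $i<Q$, and $\eta_0=0$. Summing over $0\le i\le Q$ and applying Cauchy–Schwarz gives $e_x\le4\sum_i\|\Pi_x\psi_i\|^2$. Thus
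$$G=\frac{1}{4(Q+1)}\sum_xe_x$$
takes values in $[0,1]$. By (4) and condition 3 of Theorem 1, the success probability is at most
$$(Q+1)\,p\sum_x\nu(e_x)=4(Q+1)^2\,p\,\nu(G).$$

It remains to bound $\nu(G)$. Let $G_J$ be $G$ with the coordinates in $J$ set to $0$, and let $h(j)$ be the average of $\nu(G_J)$ over all $j$-sets $J$. A reduced pattern of size $i$ avoids $J$ with probability $\binom{N-j}i/\binom Ni$, so $h$ is a polynomial of degree at most $2Q$.

If $x\in J$, condition 3 gives $\nu(G_J)=\mathbb E[G_J(F)\mid x\in T]$. Therefore $h(1),\dots,h(N)\in[0,1]$. Put $H=\max_{[0,N]}|h|$. Markov's polynomial inequality gives $|h'|\le2(2Q)^2H/N$ on $[0,N]$, so $H\le1+8Q^2H/N$. Hence $\nu(G)=h(0)\le(1-8Q^2/N)^{-1}$. ∎

**Proof of Theorem 4.** By enlarging $C$, we may assume that $L$ is below a small absolute constant. All implied constants are absolute. Put
$$\varepsilon=L^{1/14},\qquad R=N-k,\qquad M=\lceil\varepsilon^8R\rceil.$$
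Since $1/N\le k/N\le L$, we have $\varepsilon^8R\ge\varepsilon^{-6}/2$. Thus $M\le2\varepsilon^8R$ and $1/M=O(\varepsilon)$. We write $\operatorname{avg}$ for the average over $j\in\{M+1,\dots,2M\}$.

*Step 1: Hiding the targets among decoys.* Let $z_1,\dots,z_R$ be a uniformly random ordering of $\Omega\setminus T$. Put $D_j=T\cup\{z_1,\dots,z_j\}$, and let $V_j$ be the pattern of $F$ outside $D_j$. We use two facts.

- Given $F$ and $V_j$, the element $z_j$ is uniform on $D_j\setminus T$.
- Given $F$ and $z_1,\dots,z_{j-1}$, it is uniform outside $D_{j-1}$.

By the second fact, $F,V_1,V_2,\dots$ is a Markov chain. The conditional expectations of any function of $F$ given $V_j$ therefore form a reverse martingale.

Let $r_j=\max_z\Pr(z\in T\mid V_j)$. Consider the classical algorithm that searches blindly until it has seen $R-j$ non-targets. Their pattern has the same joint law with $F$ as $V_j$. The algorithm then saves the maximizing $z$ for last, if it is still unqueried.

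Given $F$ and the relative order of the non-targets, each target is still unqueried with probability $(j+1)/(R+1)\ge j/R$. Hence
$$\mathbb E\,r_j\le LR/j\le\varepsilon^6.\tag{5}$$
In particular, the event $\mathcal G_j=\{r_j\le\varepsilon^5\}$ has probability at least $1-\varepsilon$.

*Step 2: A progress measure.* For a unit vector $\psi$ depending on $F$, define
$$\varphi_j=\mathbb E[\psi\mid V_j],\qquad W_j=\|\varphi_j\|^2,\qquad s_j=\mathbb E\big[\|\Pi_T\psi\|^2\mid V_j\big],$$
$$\Phi(\psi)=\operatorname{avg}\mathbb E\big[\mathbf 1_{\mathcal G_j}W_j+\mathbf 1_{\mathcal G_j^c}\big].$$
Then $\Phi\in[0,1]$, and $\Phi$ is within $\varepsilon$ of $\operatorname{avg}\mathbb EW_j$.

For $z\in D_j$, write $\Pi_z\varphi_j=a_z+b_z$, where
$$a_z=\mathbb E[\mathbf 1_{z\in T}\Pi_z\psi\mid V_j],\qquad b_z=\mathbb E[\mathbf 1_{z\notin T}\Pi_z\psi\mid V_j].$$
Sums over $z$ below run over $D_j$. Put $\beta_j=\sum_z\|b_z\|^2$. The Cauchy–Schwarz and Jensen inequalities give
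$$\|a_z\|\le r_j,\qquad\sum_z\|a_z\|^2\le r_js_j,\qquad\mathbb E\beta_j\le j/R\le4\varepsilon\sqrt L.\tag{6}$$
The part of $\varphi_j$ outside $D_j$ has squared norm at most $1-s_j$. Therefore
$$s_j\le1-W_j+2r_j+2\beta_j.\tag{7}$$

*Step 3: The cross term.* Define
$$Z(\psi)=\operatorname{avg}\mathbb E\Big[\mathbf 1_{\mathcal G_j}\sum_z\|a_z\|\|b_z\|\Big].$$
We claim that
$$Z(\psi)\le\sqrt{L\big(\Phi(1-\Phi)+O(\varepsilon)\big)}+4\varepsilon\sqrt L.\tag{8}$$

Let $\hat b_z=b_z$ if $\|b_z\|\le\varepsilon^5$, and $\hat b_z=0$ otherwise. On $\mathcal G_j$, every discarded term has $\|a_z\|\le\|b_z\|$, so these terms total at most $\beta_j$. This accounts for the last term of (8). By (6) and Cauchy–Schwarz, the remaining terms have expectation at most
$$\sqrt{(\mathbb Er_j)\,J_j},\qquad\text{where }J_j=\mathbb E\Big[s_j\sum_z\|\hat b_z\|^2\Big].$$

Put $u=\|\hat b_{z_j}\|$ and $v=\|\Pi_{z_j}\varphi_{j-1}\|$. We have $\|\hat b_z\|^2=\langle\hat b_z,b_z\rangle$. Using the first fact of Step 1, and then $\mathbb E[\psi\mid V_{j-1},V_j]=\varphi_{j-1}$, we obtain
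$$J_j=j\,\mathbb E\big[s_j\langle\hat b_{z_j},\Pi_{z_j}\psi\rangle\big]=j\,\mathbb E\big[s_j\langle\hat b_{z_j},\Pi_{z_j}\varphi_{j-1}\rangle\big]\le j\,\mathbb E[s_juv].$$
The two facts also give
$$j\,\mathbb E[s_ju^2]\le J_j,\qquad\mathbb E[v^2\mid V_{j-1}]\le\frac{W_{j-1}}{R-j+1}.$$
Since $s_j\le\sqrt{s_js_{j-1}}+|s_j-s_{j-1}|$ and $u\le\varepsilon^5$,
$$s_juv\le\tfrac12s_ju^2+\tfrac12s_{j-1}v^2+\varepsilon^5|s_j-s_{j-1}|\,v.$$
Write $\sigma_j^2=\mathbb E(s_j-s_{j-1})^2$. Combining the last three displays gives
$$J_j\le\frac j{R-j+1}\Big(\mathbb E[s_{j-1}W_{j-1}]+2\varepsilon^5\sqrt R\,\sigma_j\Big).$$
By (5), it follows that
$$(\mathbb Er_j)\,J_j\le L\,(1+O(\varepsilon))\Big(\mathbb E[s_{j-1}W_{j-1}]+2\varepsilon^5\sqrt R\,\sigma_j\Big).$$

The $s_j$ form a reverse martingale in $[0,1]$, so $\sum_j\sigma_j^2\le1$. Thus $\operatorname{avg}\sigma_j\le M^{-1/2}$, and the second term in parentheses averages at most $2\varepsilon$. For the first term, shift the index and use (5)–(7) and concavity:
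$$\operatorname{avg}\mathbb E[s_{j-1}W_{j-1}]\le\operatorname{avg}\mathbb E[s_jW_j]+\frac1M\le\Phi(1-\Phi)+O(\varepsilon).$$
Concavity of the square root now proves (8).

*Step 4: The effect of a query.* A fixed unitary leaves $\Phi$ unchanged. Let $\psi'$ be the result of applying a query to $\psi$, and mark its associated quantities with primes.

For $z\notin D_j$, the value $F(z)$ is determined by $V_j$, so $\|\Pi_z\varphi_j'\|=\|\Pi_z\varphi_j\|$. For $z\in D_j$, we have $\|a_z'\|=\|a_z\|$, because every target receives the same unitary $U_\star$. Hence
$$W_j-W_j'\le2\sum_z\|a_z\|\|b_z\|+2\sum_z\|a_z'\|\|b_z'\|+\beta_j.$$
Apply (6), and apply (8) to both $\psi$ and $\psi'$. Absorbing the terms $O(\varepsilon\sqrt L)$ into the square roots, we find an absolute constant $K>0$ such that
$$\Phi-\Phi'\le2\sqrt L\Big(\sqrt{\Phi(1-\Phi)+K\varepsilon}+\sqrt{\Phi'(1-\Phi')+K\varepsilon}\Big).$$

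Put $\rho=\sqrt{1/4+K\varepsilon}$, and write $\Phi=\frac12+\rho\cos\theta$ with $\theta\in(0,\pi)$. The inequality becomes
$$\cos\theta-\cos\theta'\le2\sqrt L\,(\sin\theta+\sin\theta').$$
Equivalently, $\tan\frac{\theta'-\theta}2\le2\sqrt L$. Each query therefore increases $\theta$ by at most $4\sqrt L$.

The initial state does not depend on $F$, so it has $\Phi=1$ and $\theta=O(\sqrt\varepsilon)$. The final state thus has $\theta\le4Q\sqrt L+O(\sqrt\varepsilon)$. By (5)–(7), its success probability is
$$\operatorname{avg}\mathbb Es_j\le1-\Phi+O(\varepsilon)=\sin^2(\theta/2)+O(\varepsilon)\le\sin^2\!\Big(\min\Big\{\frac\pi2,2Q\sqrt L\Big\}\Big)+O(\sqrt\varepsilon).$$
Since $\sqrt\varepsilon=L^{1/28}$, the theorem follows. ∎
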